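# A Riordan–Touchard formula for triangles and the spectrum of the double-scaled SYK model up to the edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading correction to the Q-Hermite moments of the $q$-body Sachdev–Ye–Kitaev (SYK) model counts triangles in the intersection graphs of chord diagrams. García-García, Jia and Verbaarschot evaluated this count when each crossing has weight $\eta=\pm1$. We evaluate it for every $\eta$: it is the Riordan–Touchard sum with a cubic polynomial inserted. We then show that it governs the entire spectrum of a single sample when $q$ and the number $N$ of Majorana fermions are even and $q^2/N$ stays in a compact subset of $(0,\infty)$. For every $K$, with probability at least $1-e^{-N}$ for large $N$, all eigenvalues lie within $N^{-K}$ of the quantiles of a deterministic density with square-root edges. We give this density in closed form, with relative error $N^{-1}(\log N)^{O(1)}$ uniformly up to the edge. The ground state energy has a shift of order $N^{-1/2}$, given by the Eisenstein series of weight two.

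## 1 Introduction

The SYK model is one of the few strongly interacting systems whose many-body level density can be computed. Its moments are sums over chord diagrams. Giving every crossing the same weight $\eta$ produces the weight function of the Q-Hermite polynomials [3,4], which is the exact limit when $N\to\infty$ at fixed $q^2/N$ [5,6].

García-García, Jia and Verbaarschot [1] identified the first correction. At fixed $q$, a diagram is corrected by the relative amount $-8q^3/N^2$ for each triangle of its intersection graph. Since $\eta\to(-1)^q$ in that limit, they needed the total number of triangles only at $\eta=\pm1$. The resulting correction to the density is unphysical near the edge, and they left its resummation open. The next order was found in [2], and the expansion was compared with double scaling in [7].

Several rigorous results have appeared since. Basu, Kothari and Midha [8] found the leading order of the ground state energy for $1\ll q\ll\sqrt N$. He [9] did so for all even $q$, including $q\asymp\sqrt N$. Benigni and Cipolloni [10] proved a bulk local law for $q\le N^{1/2-\delta}$, down to scales just above $q/\sqrt N$. Finite-$N$ and Q-Hermite moments are compared in [9,11]. In the double-scaling regime, these works determine the density and the edge to leading order.

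Our question is what the triangle count becomes between $\eta=-1$ and $\eta=1$, and whether it then corrects the spectrum uniformly. Theorem 1 gives the count in closed form. Theorem 2 shows that, for even $q\asymp\sqrt N$, the correction is uniform up to the edge. It also shows that the edge keeps its square-root shape on every polynomially small scale.

We write the Hamiltonian as a sum of a creation and an annihilation operator, as in [8] (see also [9,12]). We then solve an operator Riccati equation for the resolvent to any polynomial accuracy. This equation has the form of the matrix Dyson equation [13], and our norm bound is the easy half of Lehner's formula [14]. Its solvability rests on the exact factorization of disconnected diagrams, through a renewal decomposition of the kind used for Mallows permutations [15].

Section 2 fixes the notation, and section 3 counts triangles. Section 4 estimates contraction diagrams, and section 5 obtains the spectrum. Section 6 determines the range of the Q-Hermite approximation, and section 7 concludes. Two technical proofs are in the appendices.

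## 2 SYK model and moment method

### 2.1 The Hamiltonian and its moments

Let $N$ and $q$ be even, and let $m=\binom Nq$. The Hamiltonian is
$$H=m^{-1/2}\sum_{|\alpha|=q}J_\alpha\Gamma_\alpha,\qquad \Gamma_\alpha=i^{q(q-1)/2}\gamma_{i_1}\cdots\gamma_{i_q},$$
where $\alpha=\{i_1<\dots<i_q\}$, $\{\gamma_k,\gamma_l\}=2\delta_{kl}$, and the $J_\alpha$ are independent standard Gaussians. We have $\Gamma_\alpha^2=1$ and $\Gamma_\alpha\Gamma_\beta=(-1)^{|\alpha\cap\beta|}\Gamma_\beta\Gamma_\alpha$. The eigenvalues of $H$ are $\lambda_1\le\dots\le\lambda_{2^{N/2}}$, and $\operatorname{tr}$ is the normalized trace.

For a simple graph $G$ with $E(G)$ edges and $T(G)$ triangles, put
$$\eta_G=\mathbb E\prod_{vw\text{ edge}}(-1)^{|\alpha_v\cap\alpha_w|},$$
where the $\alpha_v$ are independent uniform $q$-subsets. Let $\eta$ be the value of a single edge. By Wick's theorem, $M_{2p}=\mathbb E\operatorname{tr}H^{2p}$ is the sum of $\eta_G$ over the intersection graphs of the $(2p-1)!!$ chord diagrams.

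### 2.2 Q-Hermite approximation

Summing over the same diagrams, define
$$\phi_p(\eta)=\sum\eta^{E(G)},\qquad \Delta_p(\eta)=\sum\eta^{E(G)}T(G).$$
For a polynomial $h$, put
$$L_p[h]=\sum_{k=-p}^p(-1)^k\eta^{k(k-1)/2}\binom{2p}{p+k}h(k).$$
The Riordan–Touchard formula [16,17] is $(1-\eta)^p\phi_p=L_p[1]$. These are the moments of the symmetric measure with Jacobi parameters $1-\eta^n$.

Write $(x;\eta)_n=\prod_{0\le i<n}(1-x\eta^i)$ and $(\eta)_n=(\eta;\eta)_n$. The $\phi_p$ are the even moments of $E_0\cos\theta$, where $E_0=2/\sqrt{1-\eta}$ and $\theta\in(0,\pi)$ has density
$$\varrho_0(\theta)=\frac1\pi\sum_{k\in\mathbb Z}(-1)^k\eta^{k(k-1)/2}\cos2k\theta=\frac{(\eta)_\infty}{2\pi}\,|(e^{2i\theta};\eta)_\infty|^2 .$$

### 2.3 Conventions

Outside section 3 we assume $c_1\le q^2/N\le c_2$ for fixed $c_1,c_2>0$, and we set
$$\varepsilon=8q^3/N^2\asymp N^{-1/2}.$$
The symbol $\tilde O(x)$ denotes a quantity bounded by $x(\log N)^C$. Constants may depend on $c_1$, $c_2$ and the exponent $K$ below. A quantity is *negligible* if it is smaller than every power of $1/N$.

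## 3 Triangle counting at arbitrary $\eta$

In this section $\eta$ is a variable and $\varepsilon$ is a formal parameter. Put
$$g_j=\frac{\eta^j}{1-\eta^j},\qquad g=g_1,\qquad \Lambda_n=\sum_{j=1}^n jg_j,$$
$$s_n=(1-\eta^n)\big(g(1+2g)-\Lambda_n\big)-2ng\eta^n. \tag{3.1}$$

### 3.1 Sum over a Dyck path

The left and right endpoints of a chord diagram form a Dyck path. The height of a right endpoint is the number of chords open just before it.

**Lemma 1.** *Fix a Dyck path whose right endpoints have heights $h_1,\dots,h_p$. The diagrams with this path satisfy*
$$(1-\eta)^p\sum\eta^{E}(1-\varepsilon T)=\prod_{i=1}^p\big(1-\eta^{h_i}-\varepsilon s_{h_i}\big)\pmod{\varepsilon^2}.$$

*Proof.* At the $i$th right endpoint, let $k_i\in\{0,\dots,h_i-1\}$ be the number of open chords that began after the chord being closed. These numbers parametrize the diagrams freely, and $E=\sum k_i$.

Charge each triangle to the first of its chords to close. The triangles charged at step $i$ correspond to the crossing pairs among these $k=k_i$ chords. Permuting the right endpoints of these chords preserves the path and $k_i$. It also preserves the number of them crossed by any other chord, which depends only on their set of left endpoints or on their set of right endpoints.

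The weighted mean number of crossing pairs is therefore the mean number of inversions on $S_k$ with weight $\eta^{\rm inv}$:
$$I_k=\eta\,\partial_\eta\log\frac{(\eta)_k}{(1-\eta)^k}=\sum_{j\le k}(g-jg_j).$$
Finally,
$$(1-\eta)\sum_{k<n}\eta^kI_k=\sum_{j\le n}(g-jg_j)(\eta^j-\eta^n)=s_n.\qquad\square$$

By the path expansion of continued fractions [18], the numbers $(1-\eta)^p(\phi_p-\varepsilon\Delta_p)$ are, modulo $\varepsilon^2$, the moments with Jacobi parameters $1-\eta^n-\varepsilon s_n$.

For $0<\eta<1$ the last display shows that $s_n$ increases to a positive limit. By (3.1) this limit is
$$\tau(\eta)=\frac{\eta(1+\eta)}{(1-\eta)^2}+\frac{\mathsf E_2(\eta)-1}{24},\qquad \mathsf E_2(\eta)=1-24\sum_{j\ge1}\frac{j\eta^j}{1-\eta^j}. \tag{3.2}$$

### 3.2 The closed form

**Theorem 1.** *Let*
$$P(k)=\binom k3-2g\binom k2+g(1+2g)\,k .$$
*For all $p\ge0$ and $\eta\ne1$,*
$$\Delta_p(\eta)=-\frac1{(1-\eta)^p}\sum_{k=-p}^p(-1)^k\eta^{k(k-1)/2}\binom{2p}{p+k}P(k). \tag{3.3}$$
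*Equivalently,*
$$3(1-\eta)\Delta_p=\eta\big[p+2-(p-4)\eta\big]\phi_p'-p(p-1)\,\eta\,\phi_p. \tag{3.4}$$

*Proof.* We may take $0<\eta<1$. Define a functional on Laurent polynomials, vanishing on odd powers, by
$$\ell_h(\zeta^{2k})=(-1)^k\eta^{k(k-1)/2}h(k).$$
Its even moments in the variable $\zeta+\zeta^{-1}$ are $L_p[h]$. The monic orthogonal polynomials of $\ell_1$ are $H_n=\sum_j{n\brack j}\zeta^{n-2j}$, where ${n\brack j}$ is the Gaussian binomial coefficient. They satisfy [17]
$$\ell_1(H_n^2)=(\eta)_n,\qquad H_n^2=\sum_{j=0}^n{n\brack j}^2(\eta)_{n-j}H_{2j}. \tag{3.5}$$

For $\ell_1+\varepsilon\ell_P$, the squared norms are $(\eta)_n+\varepsilon\ell_P(H_n^2)$ modulo $\varepsilon^2$. The Jacobi parameters are ratios of consecutive squared norms. Since $P(0)=0$, it suffices to prove
$$(1-\eta^n)\left(\frac{\ell_P(H_n^2)}{(\eta)_n}-\frac{\ell_P(H_{n-1}^2)}{(\eta)_{n-1}}\right)=-s_n. \tag{3.6}$$

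Let $Z_j=\sum_{i\le j}g_i/(1-\eta^i)$. For $j\ge1$, the finite Jacobi triple product gives
$$\begin{aligned}\sum_k(-1)^k\eta^{k(k-1)/2}{2j\brack j+k}(1+v)^k&=(1+v;\eta)_j\Big(\frac{\eta}{1+v};\eta\Big)_j\\&=-(\eta)_j(\eta)_{j-1}\big[v+g_jv^2-(g_j+Z_{j-1})v^3+O(v^4)\big].\end{aligned}$$
Hence $\ell_P(H_{2j})=(\eta)_j(\eta)_{j-1}w_j$, where
$$w_j=Z_{j-1}+(1+2g)(g_j-g).$$

Put $e_{n,j}=(\eta)_n/(\eta)_{n-j}$, with $e_{n,j}=0$ for $j>n$. For a sequence $c_j$, define
$$\mathcal S_n[c_j]=\sum_{j=1}^n\frac{e_{n,j}c_j}{1-\eta^j},\qquad \mathcal D_n[c_j]=(1-\eta^n)(\mathcal S_n-\mathcal S_{n-1})[c_j]=\sum_{j=1}^n\eta^{n-j}e_{n,j}c_j.$$
By (3.5), the left side of (3.6) is $\mathcal D_n[w_j]$. Using $\eta^{n-j}e_{n,j}=e_{n,j}-e_{n,j+1}$, we find in turn
$$\mathcal D_n[1]=1-\eta^n,\qquad \mathcal S_n[1]=n,\qquad \mathcal D_n[g_j]=\eta^n\mathcal S_n[1]=n\eta^n,\qquad \mathcal S_n[g_j]=\Lambda_n.$$
Summation by parts and $e_{n,j+1}=(1-\eta^n)e_{n-1,j}$ give $\mathcal D_n[Z_{j-1}]=(1-\eta^n)\Lambda_{n-1}$. Therefore
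$$\mathcal D_n[w_j]=(1-\eta^n)\Lambda_{n-1}+(1+2g)\big(n\eta^n-g(1-\eta^n)\big)=-s_n,$$
which proves (3.3).

The substitution $k\to1-k$ preserves $\binom k2$ and $(p+k)\binom{2p}{p+k}$, and it reverses $(-1)^k$. Thus
$$L_p[k]=-pL_p[1],\qquad L_p\big[k\tbinom k2\big]=-pL_p\big[\tbinom k2\big]. \tag{3.7}$$
Together with $\binom k3=\frac{k-2}3\binom k2$ and $L_p[\binom k2]=\eta\partial_\eta L_p[1]$, this turns (3.3) into (3.4). $\square$

For example, $\Delta_3=\eta^3$ and $\Delta_4=8\eta^3+8\eta^4+8\eta^5+4\eta^6$, in agreement with the tables of graphs in [1]. At $\eta\to1$ and $\eta=-1$, (3.4) gives the two identities of [1], namely $\frac1{15}\binom p3(2p-1)!!$ and $-\binom p3$.

## 4 Contraction diagrams in the double-scaling regime

### 4.1 Closed diagrams

We need the triangle formula of [1] with a relative error, for graphs of growing size. The proof is in appendix A.

**Lemma 2.** *We have $\eta=e^{-2q^2/N}(1+O(\varepsilon))$. Uniformly over simple graphs with $\tilde O(1)$ vertices,*
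$$\eta_G=\eta^{E(G)}\big(1-\varepsilon T(G)+\tilde O(1/N)\big).$$

### 4.2 Diagrams with open lines

Consider matrix-valued functions of the couplings, with inner product $\mathbb E\operatorname{tr}(\psi^\dagger\psi')$. Let $|0\rangle$ be the constant identity matrix. *Level $n$* is the $n$th Hermite chaos.

The operators $a_\alpha=\Gamma_\alpha\,\partial/\partial J_\alpha$ lower the level by one, and
$$a_\alpha a_\beta^\dagger=\delta_{\alpha\beta}+(-1)^{|\alpha\cap\beta|}a^\dagger_\beta a_\alpha .$$
With $a=m^{-1/2}\sum a_\alpha$, left multiplication by $H$ is $a+a^\dagger$.

Set $n_*=\lceil\exp(\log^2N)\rceil$. Operator norms are taken on levels at most $2n_*$. The arguments below use up only $\tilde O(1)$ levels of this range, so all final estimates hold through level $n_*$.

Call a word in $a,a^\dagger$ *balanced* if the two letters occur equally often. Wick's theorem writes such a word as a sum of normally ordered terms $O_\pi$. In a diagram $\pi$, some annihilators are joined by chords to creators on their right. The remaining $k$ annihilators are drawn as open lines running to the right, and the remaining $k$ creators as open lines running to the left. Open lines of the same kind do not cross. Let $\operatorname{cr}(\pi)$ be the number of crossings.

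For words of length $\tilde O(1)$, on level $n$,
$$\|O_\pi\|\le 2n^k\eta^{\operatorname{cr}(\pi)}. \tag{4.1}$$

To see this, average the product of the crossing signs over the labels of the chords. This gives a kernel $\mathcal K_\pi$ between the labels of the open annihilators and those of the open creators. Regard it as an integral operator for the uniform probability measure. Since $\sum a_\alpha^\dagger a_\alpha=n$, we have $\|O_\pi\|\le n^k\|\mathcal K_\pi\|$. Moreover,
$$\|\mathcal K_\pi\|^4\le\operatorname{Tr}(\mathcal K_\pi\mathcal K_\pi^\dagger)^2=\eta_{G'},$$
where $G'$ consists of four copies of the crossing graph, glued along the open lines. This is a simple graph with $4\operatorname{cr}(\pi)$ edges, so Lemma 2 gives (4.1).

### 4.3 Two operator estimates

Define
$$A=\sqrt{1-\eta}\,a,\qquad D=1-A^\dagger A,\qquad \Phi(Y)=AYA^\dagger.$$

**Lemma 3.** *We have $AA^\dagger=1-\eta D+R$ with $\|R\|=\tilde O(\varepsilon)$.*

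*Proof.* The commutation relation gives $R=(1-\eta)R_0$, where
$$R_0=\sum_{\alpha,\beta}\mathcal K_{\beta\alpha}a_\beta^\dagger a_\alpha,\qquad \mathcal K_{\beta\alpha}=m^{-1}\big((-1)^{|\alpha\cap\beta|}-\eta\big).$$
The matrix $\mathcal K$ commutes with $S_N$ and kills constants, so its nonzero eigenvalues have multiplicity at least $N-1$. Lemma 2 for the 4-cycle gives $\operatorname{Tr}\mathcal K^4=\eta_{C_4}-\eta^4=\tilde O(1/N)$. Hence $\|\mathcal K\|=\tilde O(\varepsilon)$.

Level $n$ consists of symmetric matrix-valued tensors with $n$ indices. There $R_0$ is a sum of $n$ operators of norm $\|\mathcal K\|$, one for each index. Expand $R_0^r$, and group the terms by the partition of $\{1,\dots,r\}$ that records which factors act on the same index. A partition with $d$ blocks contributes at most $n^d\|\mathcal K\|^r$.

The same contribution is the Wick term in which each annihilator is joined to the creator of the next factor in its block. Write each factor as $aa^\dagger-\eta a^\dagger a$, omitting the self-contraction. This gives $2^r$ diagrams with $d$ open lines of each kind.

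For any two blocks, the open creator of the block that starts later crosses a line of the other block. So $\operatorname{cr}\ge\binom d2$, and by (4.1) the contribution is also at most $2^{r+1}n^d\eta^{d(d-1)/2}$.

Take $r=\lceil\log^6N\rceil$. For $d\le\log^4N$ the first bound is at most $(C\|\mathcal K\|)^r$. For larger $d$ the second is at most $\varepsilon^r$. There are at most $r^r$ partitions and $R_0$ is self-adjoint, so $\|R_0\|=\tilde O(\varepsilon)$. $\square$

Induction on the level now gives $\|A\|^2\le1+\tilde O(\varepsilon)$. The spectrum of $D$ therefore lies within $\tilde O(\varepsilon)$ of $[0,1]$. Also $AD=(\eta D-R)A$. For $h$ bounded and analytic near $[0,1]$, the holomorphic functional calculus gives
$$A\,h(D)=h(\eta D)A+\tilde O(\varepsilon),\qquad \Phi^s(1)=(\eta D;\eta)_s+\tilde O(\varepsilon)\quad\text{for }s=\tilde O(1). \tag{4.2}$$

Let $v_n$ be the normalized vector $A^{\dagger n}|0\rangle$, and put $\omega_n(Y)=\langle v_n,Yv_n\rangle$ and $\beta_n=\|A^\dagger v_{n-1}\|^2$. The product $\beta_1\cdots\beta_n$ is $(1-\eta)^n$ times the sum of $\eta_G$ over diagrams with $n$ left endpoints followed by $n$ right endpoints. Lemmas 1 and 2 give, for $n=\tilde O(1)$,
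$$\beta_n=1-\eta^n-\varepsilon s_n+\tilde O(\varepsilon^2),\qquad \beta_1\cdots\beta_n\ge c>0. \tag{4.3}$$

Call a linear combination of balanced words in $A,A^\dagger$ *short* if its degree is $\tilde O(1)$ and the absolute values of its coefficients sum to at most $\exp\tilde O(1)$. The next lemma says that iterating $\Phi$ retains only one number from a short operator. It is proved in appendix B.

**Lemma 4.** *Let $Y$ be short. For every sufficiently large $r=\tilde O(1)$, both $\Phi^r(Y)-\omega_r(Y)\Phi^r(1)$ and $\omega_{r+1}(Y)-\omega_r(Y)$ are negligible.*

## 5 Corrections to the spectral density

**Theorem 2.** *Fix $0<c_1<c_2$ and $K\ge1$. For all sufficiently large even $N$ and all even $q$ with $c_1\le q^2/N\le c_2$, there is a deterministic probability density $\rho_N$ on an interval $[-E_*,E_*]$ with the following properties.*

*(i) Define $x_j$ by $\int_{-E_*}^{x_j}\rho_N=j\,2^{-N/2}$. With probability at least $1-e^{-N}$,*
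$$\max_{1\le j\le 2^{N/2}}|\lambda_j-x_j|\le N^{-K}.$$

*(ii) With $\tau$ as in (3.2), the edge is*
$$E_*=\frac2{\sqrt{1-\eta}}\left(1-\frac{4q^3}{N^2}\,\tau(\eta)\right)+\tilde O(1/N).$$

*(iii) Uniformly for $0<\theta<\pi$,*
$$\rho_N(E_*\cos\theta)=\frac{1+\tilde O(1/N)}{\pi E_*\sin\theta}\sum_{k\in\mathbb Z}(-1)^k\eta^{k(k-1)/2}\left[1+\frac{8q^3}{N^2}\big(P(k)-\tau k\big)\right]\cos2k\theta .$$

We work with $X=A+A^\dagger=\sqrt{1-\eta}\,H$. We look for a real number $b$ and a level-preserving operator $F(t)$ such that
$$\mathcal E(t)=F(t)^{-1}+t\,\Phi(F(t))-b(1+t) \tag{5.1}$$
is small for $|t|\le1$. The edge will be $E_*=bE_0$. All estimates below are uniform on this closed disc.

We use the following consequence of Cauchy's estimates several times. Suppose $u(t)=\sum u_kt^k$ is a polynomial of degree $\tilde O(1)$ plus a bounded analytic function on a fixed disc of radius greater than one. Then, for fixed $j$,
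$$u=\tilde O(\varepsilon^j)\quad\Longrightarrow\quad\sum_k(k+1)\|u_k\|=\tilde O(\varepsilon^j). \tag{5.2}$$
If also $u(1)=0$, it follows that $u/(1-t)=\tilde O(\varepsilon^j)$.

### 5.1 The leading solution

For $|t|<1/\eta$, the series
$$y(t,x)=\sum_{j\ge0}\frac{\eta^{j^2}(tx)^j}{(\eta)_j\,(t\eta;\eta)_j}$$
satisfies
$$y(t,x)+t(1-\eta x)\,y(t,\eta^2x)=(1+t)\,y(t,\eta x).$$
Let $t=w^2$ with $0<|w|<1$, and let $x\in[0,1]$. Then $u_n=w^ny(t,\eta^nx)$ obeys
$$u_n+(1-\eta^{n+1}x)u_{n+2}=(w+w^{-1})u_{n+1}.$$
Multiply by $(\eta x;\eta)_n\bar u_{n+1}$, take imaginary parts, and sum over $n$. This gives
$$\operatorname{Im}(u_1\bar u_0)=\operatorname{Im}w\cdot(1-|t|)\sum_{n\ge0}|t|^n(\eta x;\eta)_n\,|y(t,\eta^{n+1}x)|^2 .$$
The factor multiplying $\operatorname{Im}w$ extends to a continuous positive function on $|t|\le1$, with boundary value $(\eta x;\eta)_\infty$. Hence $y(t,x)\ne0$ for nonreal $w$ with $|w|\le1$. For real $w$ the series gives $y\ge1$.

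It follows that $f(t,x)=y(t,\eta x)/y(t,x)$ is analytic and nonzero near $\{|t|\le1\}\times[0,1]$. For $|w|\le1$ and real $x$ near $[0,1]$,
$$\frac1{f(t,x)}+t(1-\eta x)f(t,\eta x)=1+t,\qquad \frac{\operatorname{Im}\big(wf(w^2,x)\big)}{\operatorname{Im}w}\ge c>0. \tag{5.3}$$
By (4.2), the choice $F=f(t,D)$, $b=1$ has $\mathcal E=\tilde O(\varepsilon)$.

### 5.2 Solution to all orders

**Lemma 5.** *For each fixed $j\ge1$ there are a real $b=1+\tilde O(\varepsilon)$ and a polynomial $F(t)=f(t,D)+\tilde O(\varepsilon)$ such that $\mathcal E=\tilde O(\varepsilon^j)$. The polynomial has degree $\tilde O(1)$ and short self-adjoint coefficients.*

*Proof.* Call a polynomial in $t$ short if it has degree $\tilde O(1)$ and short coefficients. Analytic functions of $(t,D)$ are short up to negligible errors, by polynomial approximation of degree $\log^2N$. So is $F^{-1}$, by a Neumann series with $\log N$ terms. We make these replacements without comment, keeping the coefficients self-adjoint.

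The case $j=1$ is section 5.1. Suppose the lemma holds for $j$. Put $y_0=y(t,D)$, $y_1=y(t,\eta D)$ and
$$Y(t)=y_1\big(\mathcal E-b'(1+t)\big)y_1 ,$$
where $b'$ is still to be chosen. Take $r\ge\log^2N$ so that Lemma 4 applies to the coefficients of $y_1\mathcal Ey_1$ and $y_1^2$. At $t=1$ we have $y_1^2\ge\frac14$. So there is a real $b'=\tilde O(\varepsilon^j)$ with $\omega_r(Y(1))=0$. Define
$$Z=\sum_{s<r}t^s\Phi^s(Y)+t^r\,\frac{\omega_r(Y)}{1-t}\,\Phi^r(1).$$
This is short, and it is $\tilde O(\varepsilon^j)$ by (5.2). It satisfies
$$Z-t\Phi(Z)=Y-t^r\big[\Phi^r(Y)-\omega_r(Y)\Phi^r(1)\big]+t^{r+1}\frac{\omega_r(Y)}{1-t}\big[\Phi^r(1)-\Phi^{r+1}(1)\big].$$
The first bracket is negligible by Lemma 4, and the second is $\tilde O(\varepsilon)$ by (4.2). Thus $Z-t\Phi(Z)=Y+\tilde O(\varepsilon^{j+1})$.

Replace $F$ by $F+y_0^{-1}Zy_0^{-1}$ and $b$ by $b+b'$. Using (4.2) and $F=y_1/y_0+\tilde O(\varepsilon)$, the new error is
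$$\mathcal E-b'(1+t)-y_1^{-1}\big(Z-t\Phi(Z)\big)y_1^{-1}+\tilde O(\varepsilon^{j+1})=\tilde O(\varepsilon^{j+1}).\qquad\square$$

### 5.3 Location of the eigenvalues

Put $\delta=N^{-4K}$, and choose $F$ and $b$ from Lemma 5 with $\|\mathcal E\|\le\delta^6$. Let $\mathcal G=wF(w^2)$. By (5.2), (5.3) and $|\operatorname{Im}w^k|\le k|\operatorname{Im}w|$,
$$c\le \operatorname{Im}\mathcal G/\operatorname{Im}w\le C\qquad(|w|\le1,\ w\notin\mathbb R). \tag{5.4}$$

**The density.** Write $\omega_0(F)=\sum_k F_kt^k$ and $z=b(w+w^{-1})$. Then $\omega_0(\mathcal G)=\int(z-x)^{-1}d\nu(x)$, where
$$d\nu(x)=\frac1\pi\sum_kF_k\sin\big((2k+1)\theta\big)\,dx,\qquad x=2b\cos\theta . \tag{5.5}$$
By (5.4), this density is comparable to $\sin\theta$. Its mass is $bF_0=1+O(\delta^6)$, by (5.1) at $t=0$. We obtain $\rho_N$ by normalizing $\nu$ and dividing $x$ by $\sqrt{1-\eta}$.

**The resolvent.** Let $\operatorname{Im}z=\delta$ and $|\operatorname{Re}z|\le1/\delta$, and take the root $w$ with $|w|<1$. Then $\operatorname{Im}w<0$ and
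$$\mathcal G^{-1}+\Phi(\mathcal G)=z+\mathcal E',\qquad \mathcal E'=\mathcal E/w=O(\delta^5). \tag{5.6}$$
Define $\xi_0=|0\rangle$, $\psi_n=\mathcal G\xi_n$ and $\xi_{n+1}=A^\dagger\psi_n$. Let $\mathcal P=-\operatorname{Im}\mathcal G\ge0$. The imaginary part of (5.6), evaluated in $\psi_n$, gives
$$\langle\xi_n,\mathcal P\xi_n\rangle\ge\tfrac\delta2\|\psi_n\|^2+\langle\xi_{n+1},\mathcal P\xi_{n+1}\rangle .$$
Hence $\sum_{n<n_*}\|\psi_n\|^2\le C/\delta$, and some $n<n_*$ has $\|\psi_n\|^2\le C/(\delta n_*)$. For $\Psi=\psi_0+\dots+\psi_n$, equation (5.6) gives
$$(z-X)\Psi=|0\rangle-\mathcal E'\Psi+\Phi(\mathcal G)\psi_n-A^\dagger\psi_n .$$
Applying $\langle0|(z-X)^{-1}$, we obtain
$$\big|\mathbb E\operatorname{tr}(z-X)^{-1}-\omega_0(\mathcal G)\big|\le\delta^3 .$$

Convolve $\nu$ and the mean spectral measure of $X$ with the Cauchy kernel of width $\delta$. The resulting densities differ by at most $\delta^3$ on $|x|\le1/\delta$, and each has mass $O(\delta^2)$ outside this interval. The kernel has mass $O(\sqrt\delta)$ outside $[-\sqrt\delta,\sqrt\delta]$. The two original measures are therefore at Lévy distance $O(\sqrt\delta)$.

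**The norm.** At $t=1$, the operator $F$ is positive. For $\psi$ supported on levels at most $n_*$,
$$0\le\|F^{-1/2}\psi-F^{1/2}A^\dagger\psi\|^2=\langle\psi,(2b+\mathcal E-X)\psi\rangle .$$
Conjugation by $(-1)^{\text{level}}$ reverses the sign of $X$. So the compression of $X$ to these levels has norm at most $2b+\delta^6$.

The moment $\langle0|X^{2n_*}|0\rangle$ involves only these levels. For the random matrix $X$ this gives
$$\mathbb E\|X\|^{2n_*}\le2^{N/2}(2b+\delta^6)^{2n_*}. \tag{5.7}$$
Hence $\|X\|\le2b+\delta$ outside an event of probability at most $e^{-N}/2$.

**A single sample.** For a fixed unit vector $u$, the variable $\langle u,Xu\rangle$ is a centered Gaussian bounded in absolute value by $\|X\|$. By (5.7) its variance is $O(1/n_*)$. Every ordered eigenvalue is therefore an $O(n_*^{-1/2})$-Lipschitz function of the couplings. By Gaussian concentration, all eigenvalues lie within $\delta$ of their means, outside an event of probability at most $e^{-N}/2$.

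Outside the two exceptional events, the empirical measure is at Lévy distance $O(\sqrt\delta)$ from $\nu$. Since $\nu$ has bounded density, their distribution functions differ by $O(\sqrt\delta)$. An interval of length $l$ in $[-2b,2b]$ has $\nu$-mass at least $cl^{3/2}$. Together with the norm bound, this gives $|\lambda_j-x_j|=O(\delta^{1/3})$ for all $j$, which proves (i).

### 5.4 The first correction

Let $n=\tilde O(1)$. From $DA^\dagger=A^\dagger(\eta D-R)$ and (4.3) we get $Dv_n=\eta^nv_n+\tilde O(\varepsilon)$. So $v_n$ is an eigenvector of both $F$ and $F^\dagger$, up to $\tilde O(\varepsilon)$. Write
$$\omega_n(F)=f_n+\delta_n,\qquad f_n=f(t,\eta^n),\qquad \delta_n=\tilde O(\varepsilon).$$
With $u=\omega_n(F)$,
$$u^2\omega_n(F^{-1})-u=\omega_n\big((F-u)F^{-1}(F-u)\big)=\tilde O(\varepsilon^2).$$
Also $\omega_n(\Phi(F))=\beta_{n+1}\omega_{n+1}(F)$. Apply $\omega_n$ to (5.1) and use (4.3). The result is
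$$-\frac{\delta_n}{f_n^2}+t(1-\eta^{n+1})\delta_{n+1}-\varepsilon t\,s_{n+1}f_{n+1}=(b-1)(1+t)+\tilde O(\varepsilon^2). \tag{5.8}$$

Take $n=r\ge\log^2N$ as in Lemma 4 for the coefficients of $F$. Up to negligible errors, $f_r=f_{r+1}=1$, $s_{r+1}=\tau$ and $\delta_{r+1}=\delta_r$. Thus
$$(t-1)\delta_r-\varepsilon t\tau=(b-1)(1+t)+\tilde O(\varepsilon^2).$$
At $t=1$ this gives $b=1-\varepsilon\tau/2+\tilde O(\varepsilon^2)$, which is (ii). Dividing by $t-1$ with (5.2) then gives $\delta_r=\varepsilon\tau/2+\tilde O(\varepsilon^2)$.

Now consider the recursion
$$d_n=f_n^2\Big[t(1-\eta^{n+1})d_{n+1}-t\,s_{n+1}f_{n+1}+\tfrac\tau2(1+t)\Big],\qquad d_n\to\tfrac\tau2 .$$
Products of consecutive $f_n$ telescope to ratios of values of $y$, so they are bounded. The source term in the recursion for $d_n-\tau/2$ is $O((n+1)\eta^n)$. Backward iteration therefore converges to a solution that depends only on $\eta$ and is analytic in a disc of radius greater than one. The same bound on products, applied to (5.8), gives $\delta_0=\varepsilon d_0+\tilde O(\varepsilon^2)$.

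By (5.2) and (5.5), the density of the angle $\theta$ is
$$\varrho_0(\theta)+\varepsilon\varrho_1(\theta)+\tilde O(\varepsilon^2)\sin^2\theta ,$$
where $\varrho_1$ depends only on $\eta$, is $O(\sin^2\theta)$, and is symmetric about $\pi/2$.

It remains to identify $\varrho_1$. Modulo $\varepsilon^2$, the sequence $f_n+\varepsilon d_n$ solves the continued fraction recursion with parameters $1-\eta^n-\varepsilon s_n$ and $z=(1-\varepsilon\tau/2)(w+w^{-1})$. Expanding in $w$ and using section 3, we find
$$(1-\varepsilon p\tau)\int_0^\pi(2\cos\theta)^{2p}(\varrho_0+\varepsilon\varrho_1)\,d\theta=L_p[1+\varepsilon P]\pmod{\varepsilon^2}.$$
By (3.7), the moments of $\varrho_1$ are $L_p[P]+p\tau L_p[1]=L_p[P-\tau k]$. Since $\frac1\pi\int_0^\pi(2\cos\theta)^{2p}\cos2k\theta\,d\theta=\binom{2p}{p+k}$, we conclude that
$$\varrho_1(\theta)=\frac1\pi\sum_{k\in\mathbb Z}(-1)^k\eta^{k(k-1)/2}\big(P(k)-\tau k\big)\cos2k\theta .$$
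As $\varrho_0\asymp\sin^2\theta$, this proves (iii). $\square$

## 6 The range of the Q-Hermite approximation

Let $Z_{\rm QH}(\beta)=\int_0^\pi e^{-\beta E_0\cos\theta}\varrho_0(\theta)\,d\theta$.

**Corollary.** *Assume the hypotheses of Theorem 2, and take $E_*$ from that theorem with exponent $3K+1$. Uniformly for $1\le p\le N^K$,*
$$\frac{M_{2p}}{\phi_p(\eta)}=\exp\Big(-\frac{8q^3}{N^2}\tau(\eta)\,p+O(N^{-1/2})+\tilde O(p/N)\Big).$$
*With probability at least $1-e^{-N}$, for all $0\le\beta\le N^K$,*
$$\operatorname{tr}e^{-\beta H}=Z_{\rm QH}(\beta E_*/E_0)\,\big(1+O(N^{-1/2})\big).$$

*Proof.* By (iii), the angular density is $\varrho_0\,(1+O(\varepsilon))$. The integrals of $x^{2p}$ and $e^{-\beta x}$ against $\rho_N$ are therefore $(E_*/E_0)^{2p}\phi_p$ and $Z_{\rm QH}(\beta E_*/E_0)$, up to factors $1+O(\varepsilon)$.

These integrals are at least $cp^{-3/2}E_*^{2p}$ and $c(1+\beta)^{-3/2}e^{\beta E_*}$. So by (i), replacing them by traces costs a relative error $O(1/N)$. By (5.7) and Hölder's inequality, the exceptional event contributes $O(e^{-N/2}E_*^{2p})$ to $M_{2p}$. Now apply (ii). $\square$

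Among polynomially large orders, the Q-Hermite moments are thus asymptotically exact precisely when $p\ll\sqrt N$. A single rescaling of the energy restores their accuracy at every polynomial order, and that of the partition function at every polynomially small temperature.

As a formal check outside the range of Theorem 2, let $\lambda=2q^2/N\to0$. Then $\tau\sim(2-\pi^2/6)/\lambda^2$, and the relative shift of the edge becomes $-(2-\pi^2/6)/q$. This agrees with Tarnopolsky's large-$q$ expansion [19].

## 7 Conclusions and outlook

The two triangle identities of [1] are special values of one formula of Riordan–Touchard type. For even $q\asymp\sqrt N$, that formula gives the $N^{-1/2}$ correction to every eigenvalue of a typical sample. The correction to the density is uniform once the edge is moved by the amount that the triangles themselves dictate.

Theorem 1 also holds for negative $\eta$, which corresponds to odd $q$. We have not proved Theorem 2 in that case, because appendix B needs positive weights. Nor does Theorem 2 cover fixed $q$, where $\eta\to\pm1$ and our constants degenerate.

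## A Proof of Lemma 2

Let $G$ have $V=\tilde O(1)$ vertices, and let $e(S)$ be the number of edges inside a vertex set $S$. Recording which index sets contain each of the $N$ sites gives
$$\eta_G=m^{-V}\,[z_1^q\cdots z_V^q]\Big(\sum_S(-1)^{e(S)}\prod_{v\in S}z_v\Big)^N .$$
This is the generating function form of the exact formula in [1].

With $t_v=z_v/(1+z_v)$, the inner sum is $Q_G(t)\prod_v(1+z_v)$, where
$$Q_G=1-2\sum_{\rm edges}t_ut_v+4\sum_{\rm wedges}t_ut_vt_w-8\sum_{\rm triangles}t_ut_vt_w+\cdots .$$
A wedge is a pair of adjacent edges, and we write $W$ for their number. The polynomial $Q_G$ is multilinear, and its coefficients of degree $k$ are at most $2^k$ in absolute value.

Put $x=q/N$, and extract the coefficients on the circles $z=xe^{i\varphi}/(1-x)$. Then
$$\eta_G=\int Q_G^N\prod_vd\kappa(\varphi_v),\qquad d\kappa=\frac{(1-x+xe^{i\varphi})^Ne^{-iq\varphi}\,d\varphi}{2\pi\,\mathbb P(\mathrm{Bin}(N,x)=q)}.$$
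The numerator has modulus at most $\exp(-q(1-x)(1-\cos\varphi))$. By Stirling's formula, $\kappa$ has total variation $1+O(1/q)$ and density $O(\sqrt q\,e^{-cq\varphi^2})$ on $[-\pi,\pi]$.

Write $t=x(1+u)$, so that $|u|\le2|\varphi|$. From $\int t^d\,d\kappa=\binom{N-d}{q-d}/m$ we obtain
$$\int u\,d\kappa=0,\qquad \int u^2d\kappa=-\frac1q+O(1/N),\qquad \int u^3d\kappa=O(1/N).$$
The density bound gives $\int|u|^k|d\kappa|=O(q^{-k/2})$ for fixed $k$.

On the contours, $|Q_G^N|\le e^{CV^2}$. The region where some $|\varphi_v|>q^{-1/3}$ therefore contributes $O(e^{-cq^{1/3}})$, which is negligible even relative to $e^{-CV^2}$. Elsewhere, with $\lambda=2q^2/N$,
$$N\log Q_G=-\lambda E-\lambda\sum_v\deg(v)u_v-\lambda\sum_{\rm edges}u_vu_w+\varepsilon\Big(\frac W2-T\Big)+\varepsilon\,\Pi(u)+\tilde O(1/N).$$
Here $\Pi$ is a cubic polynomial with coefficients $\tilde O(1)$ and no constant term. Everything after $-\lambda E$ is $o(1)$.

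Expand the exponential, giving $u_v$ weight one and $\varepsilon$ weight two. The terms of weight one integrate to zero. The terms of weight three and the remainder contribute $\tilde O(1/N)$. The terms of weight two contribute, up to $\tilde O(1/N)$,
$$\varepsilon\Big(\frac W2-T\Big)-\frac{\lambda^2}{2q}\sum_v\deg(v)^2=-\varepsilon T-\frac{\varepsilon E}2 ,$$
because $\lambda^2/2q=\varepsilon/4$ and $\sum\deg(v)^2=2W+2E$. Hence
$$\eta_G=e^{-\lambda E}\big(1-\varepsilon E/2-\varepsilon T+\tilde O(1/N)\big).$$
Dividing by the $E$th power of the same formula for a single edge proves the lemma. $\square$

## B Proof of Lemma 4

**Renewal equations.** Let $W$ be a nonempty balanced word of length $l=\tilde O(1)$. In a diagram of $\Phi^s(W)=A^sWA^{\dagger s}$, call $j$ a *cut* if the central word $A^jWA^{\dagger j}$ is completely contracted within itself. Its chords then cross no other line, so it factors out as a scalar. Decomposing at the first cut gives
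$$\Phi^s(W)=\sum_{j=0}^sc_j\Phi^{s-j}(1)+B_s^W,\qquad \Phi^s(1)=\sum_{j=1}^su_j\Phi^{s-j}(1)+B_s . \tag{B.1}$$
The operators $B_s^W$ and $B_s$ collect the diagrams without a cut. In the second equation only $j\ge1$ counts as a cut.

Put $\xi=2n_*$. Give a diagram with $h$ chords and $k$ open lines of each kind the weight $(1-\eta)^h\eta^{\operatorname{cr}}\xi^k$. Denote the corresponding sums by $\bar c_j$, $\bar u_j$, $\bar B_s^W$ and $\bar B_s$. For indices that are $\tilde O(1)$, (4.1) bounds each true quantity by twice its barred version. Lemma 2 also gives $u_j=\bar u_j(1+o(1))$ uniformly.

**Decay of the barred sums.** These sums describe normal ordering in the algebra with $R=0$. In that algebra, let $\sigma_\xi$ be the linear map sending $A^{\dagger k}A^k$ to $\xi^k$. The relation $D^{j+1}=D^j-\eta^jA^\dagger D^jA$ gives
$$\sigma_\xi(D^j)=(\xi;\eta)_j,\qquad |(\xi;\eta)_j|\le e^{C\log^2\xi}.$$
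Using $AD=\eta DA$, the word $W$ reduces to a polynomial $W(D)=\prod_{i\le l/2}(1-\eta^{h_i}D)$ with $|h_i|\le l$. Hence
$$\Phi^s(W)=W(\eta^sD)\,(\eta D;\eta)_s .$$
As a series in $D$, this differs from $(\eta D;\eta)_\infty$ by at most $e^{Cl^2}\eta^s$ in the $\ell^1$ norm of the coefficients.

Write $M$ for bounds of size $\exp\tilde O(1)$ that depend only on $l$ and $\xi$. We have shown that, on $|z|\le\eta^{-1/2}$,
$$S^W(z;\xi):=\sum_sz^s\sigma_\xi(\Phi^s(W))=\frac{S_\infty(\xi)}{1-z}+O(M),$$
with an analytic remainder. The number $S_\infty(\xi)=O(M)$ does not depend on $W$, and the same formula holds for $W=1$.

Put $S(z)=S^1(z;0)=\sum_s(\eta)_sz^s$. At $\xi=0$ only completely contracted diagrams survive. So (B.1) gives the generating functions
$$\bar u=1-\frac1S,\qquad \bar c=\frac{S^W(z;0)}{S},\qquad \bar B=\frac{S^1(z;\xi)}S,\qquad \bar B^W=S^W(z;\xi)-\bar c\,S^1(z;\xi).$$
The series $\bar u$ has nonnegative coefficients and is less than one on $[0,1)$. Hence $|1/S|\le2$ in the unit disc. It follows that $(1-z)S(z)$ has no zero on $|z|\le\kappa^2$, for some constant $\kappa$ with $1<\kappa^2\le\eta^{-1/2}$.

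Since $\bar c(1)=1$, the pole in $\bar B^W$ cancels. All four series are therefore analytic on this disc, with coefficients $O(M\kappa^{-2j})$. For $\bar u$ the bound is $O(\kappa^{-2j})$.

**Return to the SYK operators.** Let $\log N\le r=\tilde O(1)$. Let $u(z)$, $c(z)$, $B(z)$ and $B^W(z)$ be the true generating functions, truncated at degree $r+1$.

On $|z|\le\kappa$ we have $u-\bar u=o(1)$, and $1-\bar u=1/S$ has only the simple zero $z=1$. By Rouché's theorem, $1-u$ has exactly one zero $z_0$ in this disc. It is also bounded away from zero on $|z|=\kappa$. For $s\le r+1$, (B.1) gives
$$\Phi^s(W)-c(z_0)\Phi^s(1)=[z^s]\left(B^W(z)+\frac{c(z)-c(z_0)}{1-u(z)}\,B(z)\right).$$
The function in parentheses is analytic on $|z|\le\kappa$, so the right side is $O(M\kappa^{-s})$.

Now sum over the words of a short operator $Y$, and choose $r=\tilde O(1)$ large enough. This gives a scalar $c_Y$ for which $\Phi^s(Y)-c_Y\Phi^s(1)$ is negligible at $s=r$ and $s=r+1$. Taking vacuum expectations and using (4.3) shows that $\omega_s(Y)-c_Y$ is negligible for both values of $s$. $\square$

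## References

1. A. M. García-García, Y. Jia, J. J. M. Verbaarschot, *Exact moments of the Sachdev-Ye-Kitaev model up to order $1/N^2$*, arXiv:1801.02696.
2. Y. Jia, J. J. M. Verbaarschot, *Large $N$ expansion of the moments and free energy of Sachdev-Ye-Kitaev model, and the enumeration of intersection graphs*, arXiv:1806.03271.
3. A. M. García-García, J. J. M. Verbaarschot, *Analytical spectral density of the Sachdev-Ye-Kitaev model at finite $N$*, arXiv:1701.06593.
4. J. S. Cotler et al., *Black holes and random matrices*, arXiv:1611.04650.
5. L. Erdős, D. Schröder, *Phase transition in the density of states of quantum spin glasses*, arXiv:1407.1552.
6. R. Feng, G. Tian, D. Wei, *Spectrum of SYK model*, arXiv:1801.10073.
7. M. Berkooz, M. Isachenkov, V. Narovlansky, G. Torrents, *Towards a full solution of the large $N$ double-scaled SYK model*, arXiv:1811.02584.
8. A. Basu, P. K. Kothari, S. Midha, *Sharp bounds on ground state energy of the SYK model*, arXiv:2607.27185.
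9. Y. He, *Free energy and spectral edge of the SYK model*, arXiv:2607.18998.
10. L. Benigni, G. Cipolloni, *Local law and delocalization for the Sachdev-Ye-Kitaev model*, arXiv:2608.03771.
11. A. Basu, S. Midha, *Lee-Yang theorems for $q$-deformed oscillators and doubly-scaled SYK*, arXiv:2611.03624.
12. A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, R. Wang, *Matrix concentration and equivalent operators on Fock spaces*, arXiv:2610.01982.
13. O. Ajanki, L. Erdős, T. Krüger, *Stability of the matrix Dyson equation and random matrices with correlations*, Probab. Theory Related Fields 173 (2019).
14. F. Lehner, *Computing norms of free operators with matrix coefficients*, Amer. J. Math. 121 (1999).
15. R. Basu, N. Bhatnagar, *Limit theorems for longest monotone subsequences in random Mallows permutations*, Ann. Inst. H. Poincaré Probab. Statist. 53 (2017).
16. J. Touchard, Canad. J. Math. 4 (1952) 2; J. Riordan, Math. Comp. 29 (1975) 215.
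17. M. E. H. Ismail, D. Stanton, G. Viennot, *The combinatorics of $q$-Hermite polynomials and the Askey–Wilson integral*, European J. Combin. 8 (1987).
18. P. Flajolet, *Combinatorial aspects of continued fractions*, Discrete Math. 32 (1980).
19. G. Tarnopolsky, *On large $q$ expansion in the Sachdev-Ye-Kitaev model*, arXiv:1801.06871.
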